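# Gaussian Quantum Repeaters with Unlimited Range from Zero-Capacity Side Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian repeaters cannot carry quantum information over a pure-loss line of transmissivity $\eta\le1/2$, even with classical communication between stations. We determine when a range limit survives if every fibre segment is accompanied by a fixed Gaussian side channel of zero quantum capacity. With unconstrained energy, the range is bounded if and only if the side channel is $1/\lambda$-extendible for some $\lambda<1$. Otherwise, stations using only Gaussian unitaries and vacuum ancillae give positive quantum capacity at every length, and private capacity $\Omega(\eta^3)$. The quantum rate we prove is doubly exponentially small in the length. The second case occurs for an explicit two-mode PPT channel of zero private capacity, for which the line without repeaters has bounded range. For this channel, with $n$ photons of excess noise per mode and segment, the range of private communication through linear Gaussian repeaters is $\Theta(\log(1/n))$.

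---

The pure-loss channel $\mathcal A_\eta$ has quantum capacity $\max\{0,\log\frac{\eta}{1-\eta}\}$ [1]. One-way quantum communication through a fibre therefore stops once half of the light is lost. Repeaters can remove this limit, but those built from Gaussian components appear unable to do so. Namiki *et al.* proved this for stations that implement Gaussian channels [2]. Ahmed and Smith extended the conclusion to stations that also measure and exchange classical messages [3]. Their proof follows a quantity called fractional extendibility, whose parameter shrinks under loss and cannot be restored by Gaussian operations.

A classical link is one example of a side channel with zero quantum capacity. Another is a Gaussian channel with positive partial transpose (PPT), which can distribute only bound entanglement [4]. The latter is known to help on a single link. Smith, Smolin and Yard found a PPT Gaussian channel that has positive capacity jointly with $\mathcal A_{1/2}$ [5]. Lim *et al.* observed such superactivation numerically at transmissivities below $0.2$, and asked whether it persists as the transmissivity tends to zero [6].

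Along a chain one would expect the effect to disappear. Two PPT Gaussian channels in series break entanglement [7], whatever Gaussian channel is placed between them, and the fibre alone is covered by Ref. [3]. An intermediate Gaussian unitary can repair certain other pairs of Gaussian channels [8], but neither of our two components can be repaired on its own. This leads to the question: *Does the range of Gaussian repeaters stay bounded when their classical links are replaced by Gaussian channels of zero capacity?*

In this work we show that it does not, and we identify all the exceptions. Fractional extendibility is exactly the obstruction. A side channel that has it obeys a no-go theorem, and every zero-capacity Gaussian side channel that lacks it gives unlimited range. A PPT Gaussian state that is not 2-extendible was known [9]. We exhibit a PPT channel that is not $1/\lambda$-extendible for any $\lambda<1$. Our repeaters turn the whole line into an attenuator with *complex* transmissivity, which can have positive capacity however small its modulus is.

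The rate estimates build on three earlier ideas. These are the logarithmic singularity of the entropy [10], an integral formula for Gaussian entropies as used in Ref. [11], and the comparison of a linear signal with a quadratic leakage. Zhu and Wang used the last of these, together with the transposition argument that appears below, to superactivate private capacity in finite dimensions [12].

*Preliminaries —* Quadratures satisfy $[R_j,R_k]=i\Omega_{jk}$. A quantum covariance matrix (QCM) satisfies $V\ge i\Omega$, and the vacuum has $V=\mathbb I$. For a centred state and $b=w\cdot R$ with $w$ complex,

$$2\langle b^\dagger b\rangle=w^\dagger(V+i\Omega)w. \tag{1}$$

Logarithms are natural. We write $\mathcal Q$ and $\mathcal P$ for the unassisted quantum and private capacities without an energy constraint. The end users may use arbitrary codes. The eavesdropper holds the full environment, including everything the repeaters discard. Both capacities vanish for antidegradable, equivalently 2-extendible, channels.

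A linear Gaussian channel acts as $V\mapsto XVX^T+Y$. We ignore constant displacements. For real $s,t$ define

$$K(s,t)=Y+it\,\Omega-is\,X\Omega X^T,\qquad K=K(1,1).$$

Complete positivity means $K\ge0$, and the channel is PPT if also $K(1,-1)\ge0$. It breaks entanglement if $Y=Y_1+Y_2$ with real $Y_1\ge i\Omega$ and $Y_2\ge iX\Omega X^T$ [13].

Every such channel has a dilation $R_{\rm out}=XR_{\rm in}+F$, where $F$ is linear in the quadratures of vacuum ancillae [14]. Call a linear combination of annihilation operators of vacuum ancillae a *null operator*. Since $\langle FF^T\rangle=K/2$,

$$w\cdot F\ \text{is null}\iff w\in\ker K. \tag{2}$$

For $\lambda\in[0,1]$, the channel is **$1/\lambda$-extendible** if some QCM $\Delta$ satisfies

$$K\ge(1-\lambda)(\Delta+i\Omega). \tag{3}$$

This is the condition of Ref. [3] on the Choi state, after a Schur complement and a complex conjugation.

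We use three results from the literature.

* **(A)** Consider a chain of multimode attenuators of total transmissivity $\eta$, with repeaters running any protocol of Ref. [3], including Gaussian measurements and classical communication among them. The resulting channel factors through the tensor product of a multimode $\mathcal A_\eta$ and a classical channel [3, proof of Theorem 1].
* **(B)** An antidegradable one-mode Gaussian channel satisfies $K(1,0)\ge0$ [9].
* **(C)** A one-mode Gaussian channel that is not antidegradable has positive quantum capacity [11, Theorem 4].

Results (B) and (C) are needed only for side channels that are not PPT.

*Main results —* Fix $\gamma\in(0,1)$ and a linear Gaussian channel $\mathcal S$ on finitely many modes. One segment of the line is

$$\mathcal L=\mathcal A_\gamma\otimes\mathcal A_\gamma\otimes\mathcal S .$$

The line has $r\ge1$ segments, all used in the forward direction, with a repeater between consecutive segments. The fibre has total transmissivity $\eta=\gamma^r$. We call a repeater *linear* if it implements a linear Gaussian channel.

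**Theorem 1 (Range of Gaussian repeaters).** *Suppose $\mathcal Q(\mathcal S)=0$.*

*(i) Suppose $\mathcal S$ is $1/\lambda$-extendible for some $\lambda<1$. Then every Gaussian repeater protocol of the kind in (A) has $\mathcal Q=\mathcal P=0$ once $\max\{\gamma,\lambda\}^r\le1/2$.*

*(ii) Otherwise there is a constant $u\ge1$, depending only on $\mathcal S$, with the following property. For every $\gamma$ and $r$, repeaters that only append vacuum modes, apply a Gaussian unitary and discard modes achieve*

$$\mathcal Q\ge e^{-1-1/\varepsilon^2}>0,\qquad \mathcal P\ge\frac{\varepsilon^3}{10},\qquad\text{where }\ \varepsilon=\frac{(1-\gamma)\eta}{2u}. \tag{4}$$

The next theorem shows that case (ii) occurs, and that the repeaters then beat direct transmission. Order the quadratures as $(x_1,p_1,x_2,p_2)$ and put

$$J=\begin{pmatrix}0&-Z\\ Z&0\end{pmatrix},\qquad Z=\mathrm{diag}(1,-1).$$

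**Theorem 2 (An explicit side channel).** *Let $\mathcal S$ be the two-mode channel with $X=(\mathbb I+J)/\sqrt2$ and $Y=\sqrt2\,\mathbb I$.*

*(a) This channel is PPT, has $\mathcal Q=\mathcal P=0$, and falls under Theorem 1(ii) with $u=1$. Without repeaters, the line has $\mathcal Q=\mathcal P=0$ whenever $r\ge2$ and $\eta\le1/2$.*

*(b) Add classical Gaussian noise of covariance $2n\mathbb I$, with $0<n<1/2$, to the output of every segment. If $n\le(1-\gamma)^4\eta^3/1600$, the same repeaters still achieve $\mathcal P\ge\varepsilon^3/10$. If $n\ge\eta/\gamma^2$, the line breaks entanglement for every choice of linear repeaters.*

*(c) For every choice of linear repeaters, $\mathcal Q\le2\log\frac{1+\eta}{1-\eta}$.*

For fixed $\gamma$ and $n\to0$, part (b) places the largest number of segments with $\mathcal P>0$ between $\frac13\log_{1/\gamma}(1/n)-O(1)$ and $\log_{1/\gamma}(1/n)+2$.

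We begin by finding what a side channel must contain if it is not fractionally extendible.

**Lemma 3 (Kernel criterion).** *Suppose $\mathcal Q(\mathcal S)=0$. Then $\mathcal S$ is $1/\lambda$-extendible for some $\lambda<1$ if and only if $w^T\Omega w'=0$ for all $w,w'\in\ker K$.*

*Proof.* Suppose (3) holds with $\lambda<1$. Every $w\in\ker K$ then satisfies $\Omega w=i\Delta w$. On $\ker K$, the form $w^T\Omega w'=iw^T\Delta w'$ is both antisymmetric and symmetric, so it vanishes.

For the converse we first show that $K(1,0)\ge0$. For a PPT channel this follows by averaging $K(1,1)$ and $K(1,-1)$. In general, suppose $w^\dagger(Y-iX\Omega X^T)w<0$. After a small perturbation we may assume $w^\dagger\Omega w\ne0$, so the real and imaginary parts of $w$ define one output mode. Since $Y\ge0$, we also have $w^\dagger X\Omega X^Tw\neq0$, so their images under $X^T$ define one input mode. Feed vacuum into the remaining inputs and discard the remaining outputs. The resulting one-mode channel violates $K(1,0)\ge0$. By (B) and (C) it has positive capacity, contradicting $\mathcal Q(\mathcal S)=0$.

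Now let $0\ne w\in\ker K$. Then $K(1,0)w=-i\Omega w\ne0$, and hence $-iw^\dagger\Omega w>0$. Choose a basis $(w_j)$ of $\ker K$ that is orthonormal for this Hermitian form. The operators $b_j=w_j\cdot R$ satisfy $[b_j,b_k^\dagger]=\delta_{jk}$, and $[b_j,b_k]=0$ by hypothesis. Complete them to a full set of annihilation operators, and let $\Delta$ be the QCM of their joint vacuum. By (1), $\ker K\subseteq\ker(\Delta+i\Omega)$. Both matrices are positive semidefinite, so (3) holds for $\lambda$ close enough to $1$. ∎

In case (ii), the side channel thus transmits two *noncommuting* operators while adding only null operators to them. The following algebra keeps track of their commutator.

For $\zeta\in\mathbb C$ let $M_\zeta=(\mathrm{Re}\,\zeta)\mathbb I+(\mathrm{Im}\,\zeta)J$. From $J^2=-\mathbb I$, $J^T=-J$ and $J\Omega=-\Omega J$ we obtain

$$M_\zeta M_\xi=M_{\zeta\xi},\qquad M_\zeta M_\zeta^T=|\zeta|^2\mathbb I,\qquad M_\zeta\Omega M_\xi^T=M_{\zeta\xi}\Omega. \tag{5}$$

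In particular, $iM_z\Omega$ is Hermitian with eigenvalues $\pm|z|$.

A *pair* $L=(L_1,L_2)$ consists of two complex linear combinations of quadratures. It has four Hermitian components, defined by $L_j=(x_j+ip_j)/\sqrt2$. Let $\zeta\star L$ be the pair obtained by applying $M_\zeta$ to these components. We say that $L$ has *type* $z\in\mathbb C$ if its components have commutator matrix $iM_z\Omega$. Equivalently,

$$[L_j,L_k^\dagger]=(\mathrm{Re}\,z)\,\delta_{jk},\qquad [L_1,L_2]=\mathrm{Im}\,z .$$

Types add when pairs on different systems are added. By (5), $\zeta\star L$ has type $\zeta^2z$. A pair of type $1$ consists of the annihilation operators of two modes. Hence any pair $L$ of type $z\ne0$ defines two modes $z^{-1/2}\star L$, which a Gaussian unitary can separate from all others. Square roots are principal throughout.

**Definition 4 (Complex transmissivity).** For $\tau\in\mathbb C$ and $\bar n\ge0$, let $\mathcal T_{\tau,\bar n}$ be the two-mode channel $a\mapsto b$ with dilation

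$$b=\sqrt\tau\star a+\sqrt{1-\tau}\star f,\qquad e=-\sqrt{1-\tau}\star a+\sqrt\tau\star f. \tag{6}$$

Here $f$ consists of two thermal modes of mean photon number $\bar n$. We write $\mathcal T_\tau=\mathcal T_{\tau,0}$.

The transformation (6) is symplectic by (5). The channel has $X=M_{\sqrt\tau}$ and $Y=|1-\tau|(1+2\bar n)\mathbb I$. For $\tau\in[0,1]$ we recover $\mathcal T_\tau=\mathcal A_\tau\otimes\mathcal A_\tau$, and the channel of Theorem 2 is $\mathcal T_i$. For real $h\le h'$, abbreviate

$$\mathcal C_{h\to h'}=\mathcal T_{(h+i)/(h'+i)} .$$

**Lemma 5 (Composition).** *A channel from two modes $a$ to two modes $b$ equals $\mathcal C_{h\to h'}$ if and only if it has a dilation in which*

$$\sqrt{h'+i}\star b=\sqrt{h+i}\star a+g, \tag{7}$$

*with $g$ a pair of null operators. Consequently $\mathcal C_{h'\to h''}\circ\mathcal C_{h\to h'}=\mathcal C_{h\to h''}$.*

*Proof.* Since types add, the pair $g$ in (7) has the real type $h'-h$. As its members are null, $g=\sqrt{h'-h}\,f$ for two modes $f$ in the vacuum state. Then (7) is the first equation of (6) multiplied by $\sqrt{h'+i}$, up to the irrelevant sign of $f$. This proves both directions. Adding two equations of the form (7) gives the composition rule. ∎

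The next lemma is the repeater construction. The fibre carries the large real part of the type, and the side channel carries the imaginary part.

**Lemma 6 (One segment).** *Suppose $\ker K$ contains vectors with $w_1^T\Omega w_2\ne0$. There is a constant $u\geq1$, depending only on $\mathcal S$, such that for every $h\ge u$ one use of $\mathcal L$ simulates $\mathcal C_{h\to h'}$ with*

$$h'=\frac{h+u}{\gamma}+u .$$

*The encoder and decoder use only vacuum ancillae, Gaussian unitaries and discarding.*

*Proof.* On the side channel put $B_j=w_j\cdot R_{\rm out}$ and $L_j=(X^Tw_j)\cdot R_{\rm in}$. Rescale $w_1$ so that $[B_1,B_2]=1$. By (2), $B_j=L_j+g_j$ with $g_j$ null. Null operators commute with each other and with the input, so $[L_1,L_2]=1$ as well.

Define Hermitian $2\times2$ matrices by $\alpha_{jk}=[B_j,B_k^\dagger]$ and $\beta_{jk}=[L_j,L_k^\dagger]$, and set $u=\max\{1,\|\alpha\|,\|\beta\|\}$. The matrices

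$$H=\frac{h\mathbb I-\beta}{\gamma},\qquad G=h'\mathbb I-\alpha-H$$

are positive semidefinite by the choice of $h$ and $h'$.

The two fibre modes evolve as $c_{\rm out}=\sqrt\gamma\,c+\sqrt{1-\gamma}\,f$, with $f$ in the vacuum. Let $v$ be two further vacuum modes at the decoder. Using ordinary matrix multiplication, define the pairs

$$\tilde A=L+\sqrt{\gamma H}\,c,\qquad \tilde B=B+\sqrt H\,c_{\rm out}+\sqrt G\,v .$$

We have $[\tilde A_j,\tilde A_k^\dagger]=(\beta+\gamma H)_{jk}=h\delta_{jk}$ and $[\tilde A_1,\tilde A_2]=1$. Thus $\tilde A$ has type $h+i$. In the same way $\tilde B$ has type $h'+i$. Their difference

$$\tilde B-\tilde A=g+\sqrt{(1-\gamma)H}\,f+\sqrt G\,v$$

is null.

The encoder appends vacuum modes to its signal $a$, and applies a Gaussian unitary that places $a$ in the two modes $(h+i)^{-1/2}\star\tilde A$. The decoder isolates the two modes $b=(h'+i)^{-1/2}\star\tilde B$ and discards the rest. Then (7) holds, and Lemma 5 applies. ∎

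It remains to show that a small complex transmissivity suffices for communication.

**Lemma 7 (Rates).** *Let $0<\delta\le\varepsilon\le1/8$, $q=\delta+i\varepsilon$ and $\tau=q/(1+q)$.*

*(a) $\mathcal Q(\mathcal T_\tau)\ge\delta\,[\log(1/\delta)-1/\varepsilon^2]$.*

*(b) If $\delta=\varepsilon$ and $\bar n\le\varepsilon^3/200$, then $\mathcal P(\mathcal T_{\tau,\bar n})\ge\varepsilon^3/10$.*

We prove this lemma in Appendix A. The two theorems now follow.

*Proof of Theorem 1 —* For (i), put $\mu=\max\{\gamma,\lambda\}$. The whole segment $\mathcal L$ satisfies (3) with parameter $\mu$. Choose a symplectic matrix $S$ with $\Delta\ge SS^T$. If $(X,Y)$ describes $\mathcal L$, then (3) shows that

$$X'=\frac{S^{-1}X}{\sqrt\mu},\qquad Y'=\frac{S^{-1}YS^{-T}-(1-\mu)\mathbb I}{\mu}$$

define a channel. The segment equals this channel, followed by a multimode $\mathcal A_\mu$, followed by the unitary $S$. Absorb the first and last factors into the adjacent nodes. By (A), the line factors through $\mathcal A_{\mu^r}$ and a classical channel. It is therefore 2-extendible when $\mu^r\le1/2$.

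For (ii), Lemma 3 supplies the hypothesis of Lemma 6. Set $h_0=u$ and $h_k=(h_{k-1}+u)/\gamma+u$. Solving the recursion gives

$$h_k=\frac{2u}{(1-\gamma)\gamma^k}-u\,\frac{1+\gamma}{1-\gamma}\le\frac{\gamma^{r-k}}{\varepsilon}-u. \tag{8}$$

Use segment $k$ to simulate $\mathcal C_{h_{k-1}\to h_k}$. Repeater $k$ applies the decoder of segment $k$ and then the encoder of segment $k+1$. By Lemma 5 the line simulates $\mathcal C_{h_0\to h_r}$.

Note that $\varepsilon\le\gamma(1-\gamma)/2\le1/8$. For any $0<\delta\le\varepsilon$ we have $\delta/\varepsilon\le h_0$ and $h_r\le(1+\delta)/\varepsilon$. By Lemma 5, the end users can therefore extend the simulated channel to

$$\mathcal C_{\delta/\varepsilon\to(1+\delta)/\varepsilon}=\mathcal T_{q/(1+q)},\qquad q=\delta+i\varepsilon. \tag{9}$$

Lemma 7(a) with $\delta=e^{-1-1/\varepsilon^2}$ gives the first bound in (4). Lemma 7(b) with $\delta=\varepsilon$ gives the second. ∎

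*Proof of Theorem 2 —* For $\mathcal T_\tau$ we have $K(s,t)=|1-\tau|\mathbb I+iM_{t-s\tau}\Omega$. This is positive semidefinite exactly when $|t-s\tau|\le|1-\tau|$. Hence $\mathcal S=\mathcal T_i$ is PPT.

By (6), its complementary channel is $\mathcal T_{1-i}$, up to a phase shift. Consider the map $\mathcal D$ with

$$X_{\mathcal D}=M_{\sqrt i/\sqrt{1-i}},\qquad Y_{\mathcal D}=\mathbb I/\sqrt2 .$$

Equation (5) gives $\mathcal D\circ\mathcal T_{1-i}=\mathcal T_i$. Moreover $K_{\mathcal D}(1,-1)\ge0$, because $|1+i/(1-i)|=1/\sqrt2$. Thus $\mathcal D$ followed by transposition is a channel. For any number of uses, the environment can prepare the transpose of the receiver's state. It can then reproduce his statistics by applying the transpose of his measurement. Hence $\mathcal P(\mathcal S)=0$, and so $\mathcal Q(\mathcal S)=0$.

Next, $\mathcal T_i=\mathcal C_{-1\to1}$. By (7) and (2), the two members of $B=\sqrt{1+i}\star b$ have coefficient vectors in $\ker K$, and $[B_1,B_2]=1$. Lemma 3 places $\mathcal S$ in case (ii). In Lemma 6 we have $\alpha=\mathbb I$ and $\beta=-\mathbb I$, so $u=1$.

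The channel $\mathcal S\circ\mathcal S$ has $X\Omega X^T=-\Omega$ and $Y=2\sqrt2\,\mathbb I$, so it breaks entanglement. For $r\ge2$, direct transmission is therefore $\mathcal A_\eta\otimes\mathcal A_\eta$ tensored with an entanglement-breaking channel. This is 2-extendible for $\eta\le1/2$, which completes (a).

For the first claim in (b), segment $k$ has $H=(h_k-1)\mathbb I$ and $G=0$. Its excess noise adds to $\tilde B$ an independent classical Gaussian term of covariance $2n(\sqrt2+h_k-1)\mathbb I$. The equations (7) telescope along the line, so these terms add. By (8), their total covariance is a multiple of $\mathbb I$ bounded by

$$2n\sum_{k=1}^r(h_k+1)\,\mathbb I\le\frac{2n}{(1-\gamma)\varepsilon}\,\mathbb I .$$

The null pair for the channel (9) has covariance $\mathbb I/\varepsilon$. The noisy line therefore simulates $\mathcal T_{q/(1+q),\bar n}$ with $\bar n\le n/(1-\gamma)\le\varepsilon^3/200$, and Lemma 7(b) applies. The second claim in (b) and part (c) are proved in Appendix B. ∎

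*Concluding remarks —* Among Gaussian side channels of zero quantum capacity, the bounded range of Ref. [3] extends to exactly those that are $1/\lambda$-extendible for some $\lambda<1$. Neither the PPT property nor zero private capacity can replace that hypothesis. The reason is that attenuation changes only the real part of the type of a pair, so a commutator that the side channel preserves on each segment survives the whole line.

The gain is in range, and Theorem 2(c) shows that the quantum rate of linear repeaters still decays at least exponentially in our example. We have not determined whether that rate can be made polynomial in $\eta$, as the private rate is. We have also not closed the factor of three between the two range bounds in Theorem 2(b).

## Appendix A: Proof of Lemma 7

We use two coding theorems for Gaussian channels. The coherent information $S(B)-S(E)$ of a finite-energy input is an achievable quantum rate [15]. For a finite ensemble of finite-energy inputs labelled by $U$, the difference $I(U;B)-I(U;E)$ is an achievable private rate [16].

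**An entropy limit.** An $m$-mode Gaussian state with QCM $V$ has entropy

$$S=\frac14\int_{-1}^1\log\det(V+it\Omega)\,dt+m\log\frac e2. \tag{A1}$$

To check this, write the determinant as $\prod_j(\nu_j^2-t^2)$ in terms of the symplectic eigenvalues and integrate.

Fix $\xi\in\mathbb C$ with $\mathrm{Re}\,\xi=1$. The first member $c$ of the pair $\sqrt\xi\star a$ is then the annihilation operator of a mode. Let $d$ be a complementary input mode. Prepare $c$ and $d$ in a product of thermal states with QCMs $\nu\mathbb I_2$ and $(1+T)\mathbb I_2$, where $\nu\ge1$ and $T>0$.

Put $N=1+2\bar n$, and let two modes $f'$ purify $f$ in two-mode squeezed vacua. For complex $y\ne-\xi$, let $S_y(\nu)$ be the joint entropy of $f'$ and the two modes defined by the pair

$$\sqrt\xi\star a+\sqrt y\star f, \tag{A2}$$

which has type $\xi+y$. By (6), up to irrelevant signs, the receiver holds the modes with $y=\xi/q$. The environment holds those with $y=\xi q$, together with $f'$. We claim that

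$$\lim_{T\to\infty}[S_y(\nu)-\log T]=C-2\log|\xi+y|+\frac12\int_{-1}^1\log\big[\nu+t+\varphi(t)(N|y|+t\,\mathrm{Re}\,y)\big]dt, \tag{A3}$$

where $\varphi(t)=(1-t^2)/(N^2-t^2)$ and $C$ does not depend on $\nu$ or $y$.

Take $|t|<1$. Passing from the two modes to the components of (A2) multiplies the determinant in (A1) by $|\xi+y|^4$. This accounts for the second term in (A3).

The determinant of the $f'$ block contributes only to $C$. For the state of $ff'$, the Schur complement of that block is

$$(N\mathbb I+it\Omega)\Big(1-\frac{N^2-1}{N^2-t^2}\Big)=\varphi(t)(N\mathbb I+it\Omega).$$

The remaining determinant is therefore that of

$$W=M_{\sqrt\xi}(V_{\rm in}+it\Omega)M_{\sqrt\xi}^T+\varphi(t)\big(N|y|\,\mathbb I+itM_y\Omega\big).$$

The mode $d$ enters only the second member of $\sqrt\xi\star a$. Hence $W=W_0+T(0\oplus D)$, where $W_0\ge0$ and $D>0$ is a $2\times2$ matrix independent of $\nu,y,t$. It follows that $\det W$ is a quadratic polynomial in $T$ with nonnegative coefficients. So $T^{-2}\det W$ decreases to $\det D$ times the determinant of the upper-left $2\times2$ block. That block has determinant

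$$(\nu+\varphi N|y|)^2-t^2(1+\varphi\,\mathrm{Re}\,y)^2 .$$

Monotone convergence and the evenness of $\varphi$ give (A3).

**Part (a).** Here $N=1$, so $\varphi=1$ and $f'$ contributes no entropy. Take $\nu=1$ and $\xi=\bar q/\delta$, and write $\theta=\arg q$. The receiver has $y_B=e^{-2i\theta}/\delta$ and the environment has $y_E=|q|^2/\delta$. Also $|\xi+y_E|/|\xi+y_B|=|q|$. By (A3), the coherent information tends to

$$-\log\Big(1+\frac{\delta}{|q|^2}\Big)+\frac12\int_{-1}^1\log\frac{1+\delta+t\kappa}{1+t}\,dt,\qquad \kappa=\delta+\cos2\theta .$$

The first term is at least $-\delta/\varepsilon^2$. Since $\delta\le\varepsilon$, we have $\cos2\theta\le0$, and so $|\kappa|\le1-\delta$. The integral is even and concave in $\kappa$. The second term is therefore at least its value at $\kappa=1-\delta$, which is

$$\frac{\delta\log(1/\delta)}{1-\delta}\ge\delta\log(1/\delta).$$

Each finite $T$ gives a finite-energy input, so the limit is a lower bound on $\mathcal Q$.

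**Part (b).** Take $\xi=1+i$, so that $y_B=1/\varepsilon$ and $y_E=2i\varepsilon$. The sender chooses a uniform bit $U$ and prepares the input with $\nu=1+2\varepsilon^2U$.

The first member of the receiver's pair is $c+f_1/\sqrt\varepsilon$. It defines a thermal mode with mean photon number $x_U=(\varepsilon^3U+\bar n)/(1+\varepsilon)$. A photodetector on this mode clicks with probability $p_U=x_U/(1+x_U)$. Our assumptions give $p_1\ge0.88\,\varepsilon^3$ and $p_0\le p_1/100$. Keeping only the contribution of a click, and writing $h_2$ for the binary entropy, we obtain

$$I(U;B)\ge\frac{p_1}{2}\big[\log2-h_2(0.01)\big]\ge0.28\,\varepsilon^3 .$$

The average state of the environment has the QCM corresponding to $\nu=1+\varepsilon^2$. Gaussian states maximise entropy at fixed QCM, so (A3) gives

$$\limsup_{T\to\infty}I(U;E)\le\frac12\int_0^2\Phi(A(s))\,ds .$$

Here $s=1+t$, $A(s)=s+2\varepsilon N\varphi(s-1)$, and

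$$\Phi(A)=\log(A+\varepsilon^2)-\tfrac12\log A-\tfrac12\log(A+2\varepsilon^2).$$

The function $\Phi$ is positive and decreasing, with

$$\Phi(A)\le\frac{\varepsilon^4}{2A^2},\qquad\int_0^\infty\Phi(A)\,dA=\varepsilon^2\log2 .$$

For $t\le0$ we have $N(1-t)\ge N-t$. Hence $N\varphi(s-1)\ge s/(s+2\bar n)$ for $s\le1$. We split the integral into two parts.

For $8\bar n\le s\le1$ we have $A\ge s+1.6\,\varepsilon$, and for $s\ge1$ we have $A\ge s$. These values of $s$ contribute at most

$$\frac{\varepsilon^4}{4}\Big[\frac1{1.6\,\varepsilon}-\frac1{1+1.6\,\varepsilon}+\frac12\Big]\le\frac{\varepsilon^3}{6.4}.$$

For $s<8\bar n$ we have $A\ge\varepsilon s/(5\bar n)$. These values contribute at most $\frac52\bar n\varepsilon\log2\le\varepsilon^4/100$.

The total is less than $0.16\,\varepsilon^3$. For large finite $T$ we conclude that $I(U;B)-I(U;E)\ge\varepsilon^3/10$. ∎

## Appendix B: Converse bounds in Theorem 2

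The only property of $\mathcal S$ used here is that it is PPT. Say that a linear Gaussian channel *admits* $s\to t$ if $K(s,t)\ge0$. The admitted pairs form a convex set, which is symmetric under $(s,t)\mapsto(-s,-t)$ by complex conjugation. For $s,t\in[-1,1]$ we have three rules.

* Every channel admits $s\to s$.
* A PPT channel admits every $s\to t$.
* A fibre with excess noise $n\geq0$ admits $s\to t$ when $|t-\gamma s|\le1-\gamma+2n$.

Admitted pairs compose, because a composition of two channels satisfies

$$K(s,t)=K_2(s',t)+X_2K_1(s,s')X_2^T\qquad\text{for every }s'. \tag{B1}$$

Hence any $k$ consecutive segments with linear repeaters admit

$$s\to\gamma^k(1+s)-1. \tag{B2}$$

**Entanglement breaking.** Let $k_1=\lceil\log_{1/\gamma}2\rceil$ and $k_2=\lceil\log_{1/\gamma}\frac1{2n}\rceil$. If $\eta\le\gamma^2n$, then $r\ge k_1+k_2$.

By (B2) and convexity, the first $k_1$ segments admit $1\to0$. The next $k_2-1$ segments admit $0\to\gamma^{k_2-1}-1$. One more segment takes this value to $-1$, because $\gamma^{k_2}\le2n$.

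The line thus begins with two blocks satisfying $Y_1\ge iX_1\Omega X_1^T$ and $Y_2\ge i\Omega$. Their composition has $X=X_2X_1$ and $Y=Y_2+X_2Y_1X_2^T$, where $X_2Y_1X_2^T\ge iX\Omega X^T$. It breaks entanglement, and therefore so does the line.

**The quantum rate.** Let $(X,Y)$ describe the whole line $\mathcal R$, let $\Theta$ denote transposition, and put $\Sigma=\Omega+X\Omega X^T$. Holevo and Werner [17] proved that $\mathcal Q(\mathcal R)\le\log\|\Theta\circ\mathcal R\|_\diamond$. For invertible $\Sigma$ they also showed that

$$\log\|\Theta\circ\mathcal R\|_\diamond\le\sum_j\max\{0,-\log\nu_j\},$$

where $\nu_j$ are the symplectic eigenvalues of $Y$ with respect to $\Sigma$.

Put $\sigma=(1-\eta)/(1+\eta)$. By (B2) the line admits $\sigma\to-\sigma$. This says $Y\ge i\sigma\Sigma$, so every $\nu_j$ is at least $\sigma$.

Next expand $K(1,-1)=Y-i\Sigma$ by (B1), changing the parameter from $1$ to $-1$ across the first segment. All terms are positive semidefinite except the one from the two fibre modes of that segment. That term has at most two negative eigenvalues. Hence at most two of the $\nu_j$ are below $1$, and

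$$\log\|\Theta\circ\mathcal R\|_\diamond\le2\log\frac{1+\eta}{1-\eta}.$$

If $\Sigma$ is singular, append an attenuator of transmissivity $\vartheta<1$ to every output mode. The matrix $\Omega+\vartheta X\Omega X^T$ is invertible for all but finitely many $\vartheta$, and the argument above applies unchanged. Letting $\vartheta\to1$ and using lower semicontinuity of the diamond norm completes the proof. ∎
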